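\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On a Convergence Law \\ for Concave \L ukasiewicz Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set of hard and weighted rules from the concave fragment of \L ukasiewicz logic defines, as in Probabilistic Soft Logic, a distribution on the fuzzy interpretations of every finite domain. We prove that the truth degree of every first--order sentence converges in distribution, at a polynomial rate, as the domain grows. We assume that the rules are relational and quantifier--free, that they have fixed weights and are grounded on all tuples, and that the hard ones are consistent. Arities and numbers of variables are arbitrary. The limit is described by finitely many convex problems that do not depend on the domain. If all the rules are hard, it is decidable whether the degree of a sentence tends to 1. Laws of this kind were known for independent atoms and for the theory of metric spaces. They fail once the non--concave rule of excluded middle is allowed.
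\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{irst--order} knowledge usually enters a learning problem by being grounded on a finite sample. Giannini, Diligenti, Gori and Maggini \cite{ggdm} showed that the propositional \L ukasiewicz formulas with a concave truth function are, up to equivalence, those built from literals by $\wedge$ and $\oplus$. They used this fragment to keep several learning schemes convex, and in particular to extend Probabilistic Soft Logic (PSL) \cite{psl}. Their results concern one sample at a time, although a first--order rule is meant to express knowledge that does not depend on the sample.

We show that concavity also makes the meaning of a knowledge base stabilize as the sample grows. Fix any consistent finite set of quantifier--free relational rules from the fragment, hard or weighted, and ground it on all the tuples of an $n$--element domain. Then the truth degree of every first--order sentence, concave or not, has a limit distribution. It is approached at rate $n^{-c}$, where $c>0$ depends on the rules and on the sentence. We describe the limit explicitly. This also gives the large--domain value of the expectations needed in PSL weight learning, whose computation is singled out as a difficulty in \cite{ggdm}.

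Section~\ref{sec:size} explains the problem and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:main} states the results, constructs the limit and gives examples. Section~\ref{sec:learn} draws consequences for learning and reasoning, and Section~\ref{sec:conc} lists what remains open. The proofs of the main results are in the Appendix.

\section{Learning and Domain Size}\label{sec:size}
A relational model is often trained on one domain and used on a larger one. For Markov Logic Networks \cite{mln} the answers can change considerably in the process \cite{poole}, and models whose answers do not change at all are of a special form \cite{js}. A weaker requirement is that the answers converge. In Boolean logic even this fails, already for universal hard constraints \cite{chs}.

Concave rules give a log--concave distribution, so one might try to find the limit by maximizing entropy minus energy. However, these quantities live on several scales. Binary predicates and rules in two variables contribute terms of order $n^2$, unary ones terms of order $n$, and global parameters terms of order 1. The error at one scale can exceed the whole of the next. For the triangle inequality, for instance, the correction to the leading entropy has order $n^{3/2}$ \cite{kmps}. Moreover, quantifiers are minima and maxima, so a single exceptional tuple can change the value of a sentence.

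We deal with the first problem by showing that the directions left free at one scale are \emph{exact} symmetries of the constraints that are active at that scale. The uncontrolled corrections therefore cancel. For the second we keep polynomial error bounds throughout, which log--concavity turns into bounds for all tuples at once.

\section{Related Works}\label{sec:rel}
The zero--one law for classical logic is due to Glebskii et al.\ \cite{gleb} and Fagin \cite{fagin}. It extends to particular universal theories, such as that of triangle--free graphs \cite{kpr}. For general universal theories, Compton, Henson and Shelah \cite{chs} proved non--convergence and undecidability. For unary vocabularies, Grove, Halpern and Koller \cite{grove} relate the limit to maximum entropy.

In the many--valued setting, limit laws have been proved for semiring semantics \cite{semiring}, for infinitely valued \L ukasiewicz logic \cite{bcn}, and for continuous logic with aggregation functions \cite{kop}. In the real--valued cases of these works the atoms are drawn independently.

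The closest results concern metric spaces, whose axioms form one concave theory. Kozma, Meyerovitch, Peled and Samotij \cite{kmps} proved that, in a uniformly random metric with values in $[0,1]$, all the distances exceed $1/2-n^{-c}$ with high probability. Goldbring, Hart and Kruckman \cite{ghk} deduced an approximate zero--one law, and Mubayi and Terry \cite{mt} treated a discrete analogue. Theorems~\ref{th:structure} and~\ref{th:law} extend these two statements on metric spaces to every consistent concave program, although we do not recover the sharp volume estimates of \cite{kmps}.

We borrow the entropy comparison with a product measure from \cite{kmps}, and the use of extension properties from \cite{fagin,ghk}. Our decomposition of an interpretation is a finite version of Hoeffding's \cite{hoeff}. The concentration estimate rests on Klartag's isoperimetric bound \cite{klartag}.

\section{The Limit of a Concave Program}\label{sec:main}

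\subsection{Concave Programs}
Fix a finite relational vocabulary, possibly with nullary predicates. Equality is crisp. Recall that $\neg x=1-x$, $x\wedge y=\min\{x,y\}$, $x\oplus y=\min\{1,x+y\}$ and $x\to y=\neg x\oplus y$. We write $[n]=\{1,\ldots,n\}$.

\begin{definition}
A \emph{concave program} is a finite set of rules $(\lambda,\varphi)$, where $\lambda\in[0,\infty]$ and $\varphi$ is built from literals and the constants $0,1$ by $\wedge$ and $\oplus$. A rule is \emph{hard} if $\lambda=\infty$. Let $\Omega_n$ be the polytope of the $[0,1]$--valued interpretations on $[n]$ in which all groundings of the hard rules have degree 1. The program is \emph{consistent} if $\Omega_n\neq\emptyset$ for all large $n$. Then $\mu_n$ is the distribution on $\Omega_n$ whose density, with respect to Lebesgue measure on the affine hull, is proportional to
\[
\exp\Big(-\sum_{(\lambda,\varphi):\,\lambda<\infty}\lambda\sum_{\bar a}\big(1-\varphi(\bar a)\big)\Big).
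\]
\end{definition}

A \emph{query} is any formula built with the \L ukasiewicz connectives and the quantifiers $\forall$ (minimum), $\exists$ (maximum) and $\mathsf M$ (mean over the domain).

Let $r\geq1$ bound the arities and the number of variables in a rule. By regarding $R(x,x,y)$ as a new binary predicate, and so on, we may assume that ground atoms have distinct arguments. For a finite set $A$, let $V_A$ be the real vector space with one coordinate for each ground atom over $A$, and put $V=V_{[r]}$. Throughout, \emph{invariant} means invariant under permutations of the underlying set. The density of $\mu_n$ is proportional to $\exp(-H_0-\cdots-H_r)$, where
\[
H_k(x)=\sum_{A\subseteq[n],\,|A|=k}u_k(x|_A)
\]
collects the groundings that use exactly $k$ individuals. Each $u_k$ is an invariant maximum of finitely many affine functions on $V_{[k]}$.

Let $U_k:V\to\mathbb R$ be the average of $u_k(y|_A)$ over the $k$--subsets $A$ of $[r]$. Let $U_{r+1}:V\to\mathbb R$ be the maximum of $0$ and of the affine functions that measure the violations of the hard rules and of the bounds $0\leq y\leq1$. Thus $x\in\Omega_n$ if and only if $U_{r+1}(x|_A)=0$ for all $r$--sets $A$.

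\subsection{Effects and the Convergence Law}
A \emph{partial atom} on a finite set $f$ is an expression such as $R(a,*,b)$, in which every element of $f$ occurs exactly once and the other arguments are blanks. Let $E_f$ be the Euclidean space with one coordinate for each partial atom on $f$. We identify it with $E_j:=E_{[j]}$, where $j=|f|$, by the increasing bijection.

For $\zeta\in E_f$, define an interpretation $\iota_f\zeta$ as follows. If the arguments of an atom include $f$, blank the other arguments and read the value in $\zeta$. All other atoms get the value 0. In particular, $E_0$ is identified with the invariant elements of $V$, the \emph{constant} interpretations.

A family $(\zeta_f)_{f\subseteq[n],|f|=j}$ is \emph{balanced} if its values sum to zero whenever one non--blank argument of a partial atom runs over all its admissible values.

\begin{lemma}\label{lem:dec}
For large $n$, every $x\in V_{[n]}$ can be written uniquely as $x=\sum_f\iota_f\xi_f$, with a balanced family at each level $|f|=j$. Moreover $\max_f|\xi_f|=O(\|x\|_\infty)$.
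\end{lemma}

We call $\xi_f$ the \emph{effect} of $f$. For a tuple $\bar a$ of $k$ distinct individuals, let $\xi[\bar a]$ list the effects of the subsets of $\bar a$. For $b\notin\bar a$, let $\xi[\bar a;b]$ list the effects of the subsets of $\bar ab$ that contain $b$. In both lists individuals are renamed by their positions. Let $\hat m_{\bar a}$ be the empirical distribution of $\xi[\bar a;b]$ as $b$ varies.

A sequence is \emph{negligible} if it is $O(n^{-c})$ for some $c>0$. A probability is \emph{overwhelming} if it is $1-O(e^{-n^c})$. We write $\approx$ between numbers whose difference is negligible, and between laws whose Wasserstein distance $d_W$ is negligible. A law is \emph{polyhedral} if it is supported on a polytope and has there a density proportional to $e^{-u}$, with $u$ convex and piecewise linear. The polytope may have any dimension, including zero.

\begin{theorem}\label{th:structure}
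For every consistent concave program there are invariant polyhedral laws $\nu_j$ on $E_j$, with supports $K_j$, such that the following hold under $\mu_n$ for each fixed $k$.
\begin{enumerate}
\item The law of $\xi[\bar a]$ is $\approx\bigotimes_{f\subseteq[k]}\nu_{|f|}$.
\item With overwhelming probability, $\max_f\dist(\xi_f,K_{|f|})$ is negligible.
\item With overwhelming probability, uniformly in $\bar a$,
\[
\hat m_{\bar a}\approx\textstyle\bigotimes_{k+1\in f\subseteq[k+1]}\nu_{|f|}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence Law]\label{th:law}
Fix a consistent concave program. For every query $\psi$ there is a Lipschitz function $\psi^*$, piecewise linear if $\mathsf M$ does not occur, such that with overwhelming probability
\[
\max_{\bar a}\big|\psi(\bar a)-\psi^*(\xi[\bar a])\big|
\]
is negligible, where $\bar a$ ranges over tuples of distinct individuals. In particular, the law of the degree of a sentence $\psi$ is at distance $O(n^{-c})$ from the law of $\psi^*(\theta)$, $\theta\sim\nu_0$. All sentences converge to constants if and only if $K_0$ is a point.
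\end{theorem}
\begin{proof}
See the Appendix for both theorems and for the lemmas.
\end{proof}

\subsection{Construction of the Limit}\label{sec:constr}
We determine $\nu_r,\nu_{r-1},\ldots,\nu_0$ in this order.

\begin{definition}
Let $0\leq j\leq r$ and let $\nu_{j+1},\ldots,\nu_r$ be invariant polyhedral laws with mean zero. Put
\[
Z=\sum_{f\subseteq[r],\,|f|>j}\iota_f\zeta_f,\qquad \bar U_k(y)=\Ex\,U_k(y+Z),
\]
where the $\zeta_f\sim\nu_{|f|}$ are independent. These laws form a \emph{stage of level $j$}, with \emph{energies} $(e_{r+1},\ldots,e_{j+1})$, if this vector is the lexicographic minimum of $(\bar U_{r+1},\ldots,\bar U_{j+1})$ on $E_0$ and $e_{r+1}=0$.
\end{definition}

Averaging a point of $\Omega_n$ over all permutations gives a constant point of $\Omega_n$. Hence the empty list is a stage of level $r$.

Fix a stage of level $j$, and let $k$ range over $j+1,\ldots,r+1$. The set of lexicographic minimizers is
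\[
\Theta=\{\theta\in E_0:\bar U_k(\theta)\leq e_k\mbox{ for all }k\},
\]
which is convex. Choose $\theta^*$ in its relative interior, and let $\mathbf K$ be the polytope that supports $Z$.

Write $U_k$ as the maximum of an invariant finite set of affine \emph{pieces} $p$, with linear parts $\vec p$. The function 0 is one of the pieces of $U_{r+1}$. A piece is \emph{active} if it equals $U_k$ somewhere on $\theta^*+\mathbf K$. Let $U_k^a$ be the maximum of the active pieces. Let $L$ be the space of all $v\in V$ such that, for each $k$, all the active pieces of $U_k$ have the same value $\vec p(v)$, which we call $g_k(v)$. Then
\begin{equation}\label{eq:sym}
U_k^a(y+v)=U_k^a(y)+g_k(v)\qquad(y\in V,\ v\in L).
\end{equation}
For an inactive piece $q$ of $U_k$, let $\gamma_q>0$ be the minimum of $U_k-q$ on $\theta^*+\mathbf K$. The room left to the lower levels is
\[
Q=\{v\in L:\vec q(v)-g_k(v)\leq\gamma_q\mbox{ for all such }k,q\}.
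\]

\begin{lemma}\label{lem:Q}
The following hold at every stage.
\begin{enumerate}
\item $Q$ is an invariant polytope and a neighbourhood of $0$ in $L$. Also $g_{r+1}=0$, and every $g_k$ vanishes on $L\cap E_0$.
\item Let $Y$ be a bounded random point of $V$ with mean in $E_0$. Then $\Ex\,\bar U_k(Y)\leq e_k$ for all $k$ if and only if $Y\in\theta^*+Q$ almost surely, and in that case equality holds.
\item There is $C$ such that, for small $\delta\geq0$, we have $U_k(y+v)=U_k^a(y+v)$ whenever $\dist(y,\theta^*+\mathbf K)\leq\delta$ and $v\in(1-C\delta)Q$.
\end{enumerate}
\end{lemma}

For $i\leq j$, the \emph{free effects} form the invariant subspace $F_i=\{\zeta\in E_i:\iota_{[i]}\zeta\in L\}$. Suppose $j\geq1$. Let $v\in F_0$, and let $K\subseteq F_j$ be nonempty, invariant, compact and convex. The pair $(v,K)$ is \emph{admissible} if
\[
v+\sum_{f\subseteq[r],\,|f|=j}\iota_fK\subseteq Q .
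\]
Put $u(v,\zeta)=u_j\big((\theta^*+v+\iota_{[j]}\zeta)|_{[j]}\big)$ and
\[
\Psi(v,K)=\int_Ke^{-u(v,\zeta)}\,d\zeta,
\]
where the measure is Lebesgue measure on $F_j$ (a unit mass if $F_j=\{0\}$). If $\Psi>0$, the \emph{Gibbs law} of the pair is the law with density $e^{-u(v,\cdot)}/\Psi$ on $K$.

\begin{lemma}\label{lem:max}
On admissible pairs, $\Psi$ attains a maximum $\Psi^*>0$. The Gibbs laws of all the maximizers are translates of one invariant polyhedral law $\nu_j$ with mean zero, which is itself the Gibbs law of a maximizer $(v^*,K_j)$. Adding $\nu_j$ gives a stage of level $j-1$, with the previous energies and $e_j=\int u(v^*,\cdot)\,d\nu_j$.
\end{lemma}

The proof reduces this step to maximizing the concave function $\log\Psi$ on a polytope that does not depend on $n$. At level 0, Lemma~\ref{lem:Q} gives $\Theta=\theta^*+(Q\cap F_0)$. We let $\nu_0$ be the law on $K_0=\Theta$ with density proportional to $e^{-u_0}$.

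Call a stage of level $j$ \emph{correct} if, under $\mu_n$, the law of $\xi_{[k]}$ is $\approx\nu_k$ and $\Ex\,U_k(x|_{[r]})\approx e_k$ for $j<k\leq r$. The following is the main step of the paper.

\begin{proposition}\label{prop:step}
If the stage of level $j\geq1$ is correct, so is the stage of level $j-1$. If the stage of level $0$ is correct, the law of $\xi_\emptyset$ is $\approx\nu_0$.
\end{proposition}

\subsection{Notes on the Possible Limits}

\begin{example}[Metric Spaces]
Take the hard rules $\neg D(x,x)$, $D(x,y)\to D(y,x)$ and $D(x,z)\to(D(x,y)\oplus D(y,z))$. At level 2, an admissible pair amounts to an interval $[\alpha,\beta]\subseteq[0,1]$ with $\beta\leq2\alpha$. The longest is $[1/2,1]$. The bound $D\leq1$ is then active and leaves no freedom at lower levels. We recover the statements quoted from \cite{kmps,ghk}.
\end{example}

\begin{example}[Manifold Regularization]
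Take the rule $R(x,y)\to(P(x)\leftrightarrow P(y))$ of \cite{ggdm}, with any positive weight and both predicates unobserved. At level 2 the values of $R$ are independent and uniform on $[0,1]$. The pieces active at $R=1$ force the level--1 effect of $P$ to vanish, while its constant part stays free. So $P$ collapses to a constant, and the degree of $\forall x\,P(x)$ tends to the uniform law on $[0,1]$. Hence convergence in distribution cannot be improved to a zero--one law.
\end{example}

\begin{example}[Hidden Features]
Take the hard rule $R(x,y)\to(R(x,z)\oplus S(u,v))$. At level 2, $S$ ranges over $[s,1]$ and $R$ over an interval of length $s$, and the volume is largest for $s=1/2$. At level 1 each individual is free to place its own interval. In the limit $R(a,b)=\alpha_a+\beta_{ab}$, with all terms independent and uniform on $[0,1/2]$. Thus $\forall x\exists y\,R(x,y)$ tends to $1/2$, owing to a feature $\alpha_a$ that no predicate names.
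\end{example}

\begin{remark}[Concavity Cannot Be Dropped]
Take binary predicates $<$ and $R$, the clauses of a strict linear order, and the non--concave rules $\max\{\alpha,\neg\alpha\}$ for the atoms $\alpha$, all hard. The models are the crisp ordered structures with one binary relation. Under the uniform distribution, some first--order sentence has no limit probability \cite{chs}.
\end{remark}

\section{Learning and Reasoning Schemes}\label{sec:learn}

\subsection{Weight Learning}
The likelihood gradient in PSL involves $\Ex\,\Phi$, where $\Phi=\sum_{\bar a}(1-\varphi(\bar a))$. In practice this is often replaced by the value of $\Phi$ at a most probable interpretation $x^*$ \cite{ggdm,psl}.

\begin{corollary}
Fix a consistent concave program. For each rule with $k$ variables, $\Ex\,\Phi/n^k$ converges at a polynomial rate. If $k\leq r$ exceeds all the arities, then $\Ex\,H_k=H_k(x^*)+O(n^{k-c})$.
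\end{corollary}
\begin{proof}
The ratio $\Phi/n^k$ is the degree of $\mathsf M\bar x\,\neg\varphi$, so Theorem~\ref{th:law} gives the first claim.

The average $\theta$ of $x^*$ over permutations has $H_i(\theta)\leq H_i(x^*)$ for all $i$, and optimality forces equality. So $\theta$ minimizes $\sum_i\binom niU_i$ on the feasible constants. Subdivide these into finitely many polytopes on which all the $U_i$ are affine. Comparing vertices shows that, for large $n$, $\theta$ minimizes $(U_r,\ldots,U_0)$ lexicographically. There are no effects above the largest arity, so $Z=0$ at level $k-1$ and $U_k(\theta)=e_k$. Proposition~\ref{prop:step} gives $\Ex\,H_k/\binom nk\approx e_k$.
\end{proof}

The condition on $k$ is needed. For the single rule $(\lambda,P(x))$ with $0<\lambda<\infty$, we have $H_1(x^*)=0$ but $\Ex\,H_1=n(1-\lambda/(e^\lambda-1))$.

\subsection{Reasoning with Hard Rules}

\begin{corollary}
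Given a consistent program with hard rules only and a sentence $\psi$ without $\mathsf M$, it is decidable whether the degree of $\psi$ tends to 1 in probability.
\end{corollary}
\begin{proof}
All the $u_k$ vanish, and $\Theta$ is defined by the linear condition $\theta+\mathbf K\subseteq\{U_{r+1}=0\}$. On the polytope $D$ in the proof of Lemma~\ref{lem:max}, $\Psi$ is a volume, hence a piecewise polynomial that can be computed by iterated integration. Tarski's decision procedure finds a real algebraic maximizer. All other steps are linear programming and the computation of centroids. So the polytopes $K_j$ and the function $\psi^*$ are computable over the real algebraic numbers. It remains to test whether $\psi^*=1$ on $K_0$.
\end{proof}

\subsection{Evidence}
The proofs of Theorems~\ref{th:structure} and~\ref{th:law} allow arbitrary real coefficients in the affine pieces. They therefore cover consistent evidence, such as $P(c)=0.7$, about finitely many named individuals. One regards $R(c,x)$ as a new unary predicate and $P(c)$ as a nullary one, and adds the evidence to the hard constraints.

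\section{Conclusions}\label{sec:conc}
The concave fragment was introduced to make grounded problems convex. We have shown that a fixed consistent program in it also has a limit that does not depend on the grounding domain, and that this limit determines all first--order queries. Our exponents come from the \L ojasiewicz inequality and are not explicit. We do not treat evidence on a growing number of individuals, weights that depend on $n$, squared potentials, or quantifiers inside weighted rules. Decidability for weighted programs also remains open.

\appendices
\section{}
Constants depend only on the program and on the query or tuple length under discussion, and $n$ is large. We use the following published results.

\begin{enumerate}
\item[(T1)] Affine images of log--concave laws are log--concave. If $X$ is real and log--concave, so is the function $t\mapsto\Pr(X\geq t)$ \cite{prekopa}.
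\item[(T2)] Let $X$ be log--concave in $\mathbb R^N$, $N\geq2$, with covariance at most $\sigma^2I$. Its Poincar\'e constant is $O(\sigma^2\log N)$ \cite{klartag}. Hence, by \cite{gm}, every 1--Lipschitz $G$ satisfies
\[
\Pr(|G(X)-\Ex\,G(X)|>t)\leq Ce^{-ct/(\sigma\sqrt{\log N})}.
\]
\item[(T3)] Let $\rho,\rho',\rho''\geq0$ be integrable, with $\rho''(\frac{y+z}2)^2\geq\rho(y)\rho'(z)$ for all $y,z$. If $\int\rho''\leq\int\rho=\int\rho'$ and $\int\rho>0$, then $\rho'$ is almost everywhere a translate of $\rho$. This is the equality case of the Pr\'ekopa--Leindler inequality \cite{dubuc}.
\item[(T4)] The distance from a point to a nonempty polyhedron $\{z:Az\leq b\}$ is at most $C(A)$ times the largest violation of a constraint \cite{hoffman}.
\item[(T5)] Let $G_1,G_2$ be continuous subanalytic functions on a compact subanalytic set, with $G_1^{-1}(0)\subseteq G_2^{-1}(0)$. Then $|G_2|\leq C|G_1|^c$ for some $C,c>0$. This is the \L ojasiewicz inequality \cite{bm}.
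\end{enumerate}

To apply (T5), consider the functions with bounded support that, on each cell of a finite polyhedral partition, are finite sums of polynomials times exponentials of affine functions. They are subanalytic. The class is closed under integrating out one variable: after refining the partition the limits of integration are affine, and antiderivatives have the same form. So it contains $\bar U_k$, restricted to any box, and the function $\Psi$ on the polytope $D$ defined below.

\begin{proof}[{\bf Proof of Lemma \ref{lem:dec}}]
It suffices to treat one predicate, that is, a function $g$ on tuples of $k$ distinct individuals. We want $g(\bar a)=\sum_{S\subseteq[k]}g_S(\bar a_S)$ with each $g_S$ balanced. The balanced functions form the orthogonal complement of the span of the functions that omit a coordinate. Existence follows by induction on $k$.

Given such a sum, let $m=\max_S\|g_S\|_\infty$. Average $g$ over all completions of $\bar a_S$. If $T\not\subseteq S$, the sum of $g_T$ over a coordinate in $T\setminus S$ differs from a vanishing sum by at most $k$ terms. So the average is $\sum_{T\subseteq S}g_T(\bar a_T)+O(m/n)$. M\"obius inversion gives $m\leq2^k\|g\|_\infty+O(m/n)$. This proves the bound and, for $g=0$, uniqueness.
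\end{proof}

By uniqueness, the effects are linear in $x$ and commute with permutations. Under $\mu_n$ they are bounded, exchangeable and jointly log--concave.

\begin{lemma}\label{lem:ind}
We have $\Ex\,\xi_f=0$ for $f\neq\emptyset$. For fixed $k$, with overwhelming probability and uniformly in $\bar a$, $\hat m_{\bar a}$ is $\approx$ the law of $\xi[\bar a;b]$. The law of $(\xi_f)_{f\subseteq[k]}$ is $\approx$ the product of its marginals.
\end{lemma}
\begin{proof}
Let $g=g_S$ be one of the balanced functions above, with $S\neq\emptyset$. Its mean is constant and balanced, hence zero.

We claim that $\Ex\,g(\bar a)g(\bar b)=O(n^{-t})$ if $\bar b$ has $t$ entries outside $\bar a$. This is clear for $t=0$. Otherwise, sum over one such entry. The sum is zero. It has $n-O(1)$ terms equal to the given one, and $O(1)$ terms with $t-1$ entries outside $\bar a$. The claim follows by induction. So the covariance matrix of $g$ has bounded absolute row sums, and $(\xi_f)_{f\neq\emptyset}$ has covariance of bounded norm.

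Let $\phi$ be 1--Lipschitz. The blocks $\xi[\bar a;b]$ are disjoint for different $b$, so $\int\phi\,d\hat m_{\bar a}$ is an $(n-k)^{-1/2}$--Lipschitz function of $(\xi_f)_{f\neq\emptyset}$. By (T2), it is within $n^{-1/3}$ of its mean with overwhelming probability. Apply this to a Lipschitz partition of unity of mesh $s$ on a box that contains the blocks, of dimension $d$ say. The distance $d_W$ between $\hat m_{\bar a}$ and its mean is then $O(s+s^{-d-1}n^{-1/3})$. Take $s=n^{-1/(3d+6)}$ and a union bound over $\bar a$.

By exchangeability, $(\xi[\bar a],\xi[\bar a;b])$ has the same law as $\xi[\bar a]$ paired with a sample from $\hat m_{\bar a}$. So its law is $\approx$ the product of its two marginals. Thus, for each $b\in[k]$, any subfamily of $(\xi_f)_{f\subseteq[k]}$ splits into two almost independent parts, according to whether $b\in f$. Splitting by $b=1,\ldots,k$ in turn separates all the sets $f$.
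\end{proof}

\begin{lemma}\label{lem:out}
Let $X_n$ be log--concave vectors whose laws are $\approx\nu$, where $\nu$ is polyhedral with support $K$. Then $\dist(X_n,K)$ is negligible with overwhelming probability.
\end{lemma}
\begin{proof}
Let $d=\dim K$. Every ball of radius $t\leq1$ centred in $K$ has $\nu$--mass at least $ct^d$. By (T4), it is enough to consider one inequality $\ell\leq b$, where $\ell$ is a unit linear form and $b=\max_K\ell$.

Let $T(s)=\Pr(\ell(X_n)\geq b+s)$. Choose $t=n^{-c'}$ so that the Wasserstein distance is at most $t^{d+2}$. Then $T(t)\leq t^{d+1}$ and $T(-2t)\geq ct^d-t^{d+1}$, so $T(t)\leq T(-2t)/2$. By (T1), $T(-2t+3tm)\leq2^{-m}$ for all $m\geq1$. Take $m=t^{-1/2}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:Q}}]
We start with 3). Let $y'$ be a point of $\theta^*+\mathbf K$ nearest to $y$, so that $U_k^a(y')=U_k(y')$. For an inactive piece $q$, (\ref{eq:sym}) gives
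\[
(U_k^a-q)(y'+v)\geq\gamma_q-(1-C\delta)\gamma_q=C\delta\gamma_q .
\]
Replacing $y'$ by $y$ costs $O(\delta)$, so a large $C$ works. Taking $\delta=0$ and averaging over $Z$, we get
\begin{equation}\label{eq:aff}
\bar U_k(\theta^*+v)=e_k+g_k(v)\qquad(v\in Q).
\end{equation}

1) Since $U_{r+1}$ vanishes on $\theta^*+\mathbf K$, its piece 0 is active, and $g_{r+1}=0$. As $0\in\mathbf K$, the set $\theta^*+Q$ lies in the unit cube. It is invariant because $\theta^*+\mathbf K$ is, and $Q$ is a neighbourhood of $0$ because all $\gamma_q>0$. If some $g_k(v)\neq0$ with $v\in L\cap E_0$, then by (\ref{eq:aff}) one of $\theta^*\pm tv$, for small $t$, is lexicographically better than $\theta^*$. This is impossible.

2) If $Y\in\theta^*+Q$, then (\ref{eq:aff}) and 1) give $\Ex\,\bar U_k(Y)=e_k$. Conversely, assume the inequalities. By Jensen's inequality $\Ex\,Y\in\Theta$. Since $\theta^*$ is relatively interior, we can mix the law of $Y$ with a point mass in $\Theta$ and assume $\Ex\,Y=\theta^*$.

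The continuous function $z\mapsto\Ex\,U_k(Y+z)-U_k(\theta^*+z)$ is nonnegative, and its mean under the law of $Z$ is at most 0. So it vanishes on $\mathbf K$. Let $z\in\mathbf K$, and let $p$ be a piece that equals $U_k$ at $\theta^*+z$. Then $(U_k-p)(Y+z)$ is nonnegative with mean zero. Hence, for every $\theta^*+v$ in the support of $Y$,
\[
U_k(\theta^*+z+v)-U_k(\theta^*+z)=\vec p(v).
\]
The left side is continuous in $z$ and takes finitely many values on the connected set $\mathbf K$, so it is constant. Thus $v\in L$ and the constant is $g_k(v)$. Since $q\leq U_k$ at $\theta^*+z+v$, for all $z\in\mathbf K$ and all inactive $q$, we get $v\in Q$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:max}}]
In this proof $f$ ranges over the $j$--subsets of $[r]$. If $m\in F_j$ is invariant, replacing $(v,K)$ by $(v+\sum_f\iota_fm,\,K-m)$ preserves admissibility and $\Psi$, and translates the Gibbs law. Every invariant convex set contains an invariant point, so we may assume $0\in K$.

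Write $Q=\{v\in L:a_i(v)\leq1\mbox{ for all }i\}$ with linear forms $a_i$. For $h=(h_{i,f})\geq0$, let $K(h)$ be the set of $\zeta\in F_j$ such that $a_i(\iota_f\sigma\zeta)\leq h_{i,f}$ for all $i$, all $f$ and all permutations $\sigma$ of $[j]$. Put
\[
D=\Big\{(v,h):v\in F_0,\ h\geq0,\ a_i(v)+\sum_fh_{i,f}\leq1\ \ \forall i\Big\}.
\]
This is a polytope. For $(v,h)\in D$ the pair $(v,K(h))$ is admissible, and $K(h)$ is uniformly bounded because $\iota_f:E_f\to V$ is injective. Conversely, an admissible pair with $0\in K$ has $K\subseteq K(h)$ for $h_{i,f}=\max_Ka_i\circ\iota_f$, and then $(v,h)\in D$.

By (T4), $K(h)$ is Lipschitz in $h$ for the Hausdorff distance. Hence $\Psi(v,K(h))$ is continuous on $D$ and attains its maximum $\Psi^*$. This is positive because $Q$ is a neighbourhood of $0$ in $L$.

The midpoint of two admissible pairs is admissible, and $u$ is jointly convex. By (T3), the functions $e^{-u(v,\cdot)}1_K$ of any two maximizers are translates of each other. In particular, $u$ has the same mean under the Gibbs law of every maximizer. The mean of a Gibbs law is an invariant vector, so translating by it gives $(v^*,K_j)$ and $\nu_j$.

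Let $\bar U'_k$ denote the averaged functions after $\nu_j$ is added. For $\theta\in E_0$, put $Y=\theta+\sum_f\iota_f\zeta_f$ with independent $\zeta_f\sim\nu_j$. For $k>j$ we have $\bar U'_k(\theta)=\Ex\,\bar U_k(Y)\geq\bar U_k(\theta)$. So $(\bar U'_{r+1},\ldots,\bar U'_{j+1})(\theta)$ is lexicographically at least $(e_{r+1},\ldots,e_{j+1})$. By Lemma~\ref{lem:Q}, equality holds exactly when $(v,K_j)$ is admissible, where $v=\theta-\theta^*$. In that case Jensen's inequality gives
\begin{align*}
0\geq\log\frac{\Psi(v,K_j)}{\Psi^*}&=\log\int e^{u(v^*,\cdot)-u(v,\cdot)}\,d\nu_j\\
&\geq e_j-\bar U'_j(\theta),
\end{align*}
with equality for $v=v^*$. So we have a stage of level $j-1$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:step}}]
Assume that the stage of level $j$ is correct. Steps 1 and 2 apply to all $j\geq0$, Steps 3 to 5 to $j\geq1$, and Step 6 to $j=0$.

\emph{Step 1: the lower effects stay near $Q$.}
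Let $\hat\xi_f$, for $f\subseteq[r]$ and $|f|\leq j$, be independent copies of the $\xi_f$, and put $Y=\sum_f\iota_f\hat\xi_f$. Its mean lies in $E_0$. By Lemma~\ref{lem:ind} and correctness, the law of $x|_{[r]}$ is $\approx$ that of $Y+Z$, with $Z$ independent of $Y$. Hence $\Ex\,\bar U_k(Y)\approx e_k$ for $j<k\leq r+1$.

By Carath\'eodory's theorem, some law with a bounded number of atoms, in a fixed box, gives the same means as $Y$ to the functions $y$, $\bar U_k(y)$ and $\dist(y-\theta^*,Q)$. The weights and atoms of such laws with mean in $E_0$ form a compact semialgebraic set. On this set, by Lemma~\ref{lem:Q}, the mean distance vanishes wherever $\sum_k(\Ex\,\bar U_k-e_k)_+$ does. So (T5) gives
\begin{equation}\label{eq:near}
\Ex\,\dist(Y-\theta^*,Q)\approx0 .
\end{equation}
By convexity, (\ref{eq:near}) remains true when any summands of $Y$ are replaced by their means. Replacing all of them, or all but one, shows that $\xi_\emptyset-\theta^*$ and each $\iota_f\xi_f$ with $1\leq|f|\leq j$ have negligible mean distance from $L$.

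Let $\eta_\emptyset$ be the orthogonal projection of $\xi_\emptyset-\theta^*$ on $F_0$, and let $\eta_f$ be that of $\xi_f$ on $F_{|f|}$ for $1\leq|f|\leq j$. The remainders of these projections have negligible mean norm. Apply Lemma~\ref{lem:out} to the remainders and to the effects above level $j$. For some $\delta=n^{-c}$ with $c\leq1/3$, the following event $\mathcal G$ has overwhelming probability: all remainders have norm at most $\delta$, and $\dist(\xi_f,K_{|f|})\leq\delta$ whenever $|f|>j$.

\emph{Step 2: the higher energies cancel.}
Let $W$ be the space of sums $\sum_{|f|\leq j}\iota_f\zeta_f$, over subsets of $[n]$, with balanced families $\zeta_f\in F_{|f|}$. The projections commute with permutations, so they preserve balance. Hence
\[
x=x_0+w,\qquad w=\sum_{|f|\leq j}\iota_f\eta_f\in W .
\]
The point $x_0$ is the sum of $\theta^*$, the remainders and the higher effects. It depends only on the coset $x+W$, and it determines whether $\mathcal G$ holds.

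For $w\in W$ and $|A|=r$ we have $w|_A\in L$. The linear form $w\mapsto\sum_Ag_k(w|_A)$ is invariant, so it takes the same value at $w$ as at the average of $w$ over permutations. That average is constant, so the value is 0 by Lemma~\ref{lem:Q}. For $j<k\leq r$, let $H_k^a(x)$ be $\binom nk$ times the average of $U_k^a(x|_A)$ over the $r$--sets $A$. Then $H_k^a\leq H_k$, and by (\ref{eq:sym}) the function $H_k^a$ is \emph{exactly constant} on $x_0+W$. Likewise each $U_{r+1}^a(\cdot|_A)$ is constant on this coset. Its value is 0, since $0\leq U^a_{r+1}\leq U_{r+1}$ and $x\in\Omega_n$.

Call $w\in W$ \emph{deep} if $w|_A\in(1-C\delta)Q$ for all $A$, with $C$ large. On $\mathcal G$, each $x_0|_A$ is within $O(\delta)$ of $\theta^*+\mathbf K$. By Lemma~\ref{lem:Q}, for deep $w$ the point $x_0+w$ lies in $\Omega_n$ and satisfies $H_k=H_k^a$ for $j<k\leq r$. The deep points form a neighbourhood of $0$ in $W$, so $W$ is parallel to the affine hull of $\Omega_n$, and we can condition on $x_0$ by Fubini's theorem. Put $H=H_0+\cdots+H_j$. On $\mathcal G$, the conditional density of $w$ is everywhere at most
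\begin{equation}\label{eq:dens}
\frac{e^{-H(x_0+w)}}{J},\qquad J=\int_{\rm deep}e^{-H(x_0+w)}\,dw .
\end{equation}

\emph{Step 3: comparison with a product.}
Let $N=\binom nj$ and $\eta=\eta_{[j]}$. Let $B\subseteq F_j$ be a fixed ball that contains the 1--neighbourhood of all possible values of $\eta$. For a Lipschitz function $G$ on $B$, let $\|G\|$ be 1 plus its supremum norm plus its Lipschitz constant. We claim that
\begin{equation}\label{eq:var}
\Ex\,u_j(x|_{[j]})-\Ex\,G(\eta)\leq\log\frac{\int_Be^{-G}}{\Psi^*}+O(\delta\|G\|).
\end{equation}

Write $F_j^N=\mathcal H\oplus\mathcal H^\perp$, where $\mathcal H$ consists of the balanced families. Identify $W$ with $\mathcal H\times W'$, where $W'$ holds the levels below $j$. Both $\mathcal H^\perp$ and $W'$ have dimension $O(n^{j-1})$. For the norm $\max_f|\cdot|$, let $S$ be the ball of radius $\delta$ in $\mathcal H^\perp$, and let $B'(t)$ be the ball of radius $t$ in $W'$. Bars denote volumes.

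The orthogonal projection $\Pi$ on $\mathcal H^\perp$ commutes with permutations and has trace $O(n^{j-1})$. So its diagonal entries, which are the squared norms of its rows, are $O(1/n)$. By Hoeffding's inequality, a sample $\zeta\sim\nu_j^{\otimes N}$ has $\Pi\zeta\in S$ with probability at least $1/2$.

The product $J|S|$ is the integral of $e^{-H}$ over the pairs $(z,w')\in F_j^N\times W'$ such that $\Pi z\in S$ and $w=(z-\Pi z,w')$ is deep. Let $s=1-C'\delta$. Take $z=s\zeta$, with $\zeta\in K_j^N$ and $\Pi\zeta\in S$, and take $w'\in sv^*+B'(\delta)$. Since $(v^*,K_j)$ is admissible, each $w|_A$ is a point of $L$ within $O(\delta)$ of $sQ$. So $w$ is deep if $C'$ is large. Effects above level $j$ vanish on $j$--sets, and $H_0+\cdots+H_{j-1}=O(n^{j-1})$. Hence on $\mathcal G$
\[
H(x_0+w)=\sum_{|f|=j}u(v^*,\zeta_f)+O(\delta N).
\]
The substitution $z=s\zeta$ has Jacobian $e^{-O(\delta N)}$. Therefore
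\[
J|S|\geq\tfrac12\,e^{-O(\delta N)}(\Psi^*)^N|B'(\delta)| .
\]

Now add to $(\eta_f)_{|f|=j}$ an independent uniform point of $S$, and call the result $z$. By (\ref{eq:dens}), the conditional density of $(z,w')$ is at most $e^{-H}/(J|S|)$. It is supported in $B^N\times B'(C_0)$ for a constant $C_0$. Also
\[
|B'(C_0)|/|B'(\delta)|=(C_0/\delta)^{\dim W'}=e^{O(\delta N)} .
\]
So on $\mathcal G$,
\[
\Ex\Big[e^{H(x)-\sum_fG(z_f)}\,\Big|\,x_0\Big]\leq e^{O(\delta N)}\Big(\frac{\int_Be^{-G}}{\Psi^*}\Big)^N .
\]
Apply Jensen's inequality, divide by $N$ and average over $x_0$. The complement of $\mathcal G$ contributes $O(\delta\|G\|)$, and so does replacing $z_f$ by $\eta_f$. This proves (\ref{eq:var}).

\emph{Step 4: an admissible pair for $\mu_n$.}
Let $\bar v=\Ex\,\eta_\emptyset$. For the $M=\binom rj$ subsets $f\subseteq[r]$ of size $j$, put $X_{i,f}=a_i(\iota_f\hat\eta_f)$, where the $\hat\eta_f$ are independent copies of $\eta$. By (\ref{eq:near}) and the remarks after it, there is $\varepsilon_1=n^{-c}$ such that
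\[
\Ex\Big(a_i(\bar v)+\sum_fX_{i,f}-1\Big)_+\leq\varepsilon_1\quad\mbox{for all }i .
\]
Let $\alpha=\varepsilon_1^{1/(2M)}$, and choose $t_{i,f}$ with
\[
\Pr(X_{i,f}\geq t_{i,f})\geq\alpha\geq\Pr(X_{i,f}>t_{i,f}).
\]
For fixed $i$, the $M$ events on the left hold together with probability at least $\sqrt{\varepsilon_1}$. So $a_i(\bar v)+\sum_ft_{i,f}\leq1+\sqrt{\varepsilon_1}$. As $X_{i,f}$ is bounded with mean zero, $t_{i,f}\geq-O(\alpha)$. Writing $t^+$ for the positive part, we get
\[
(v_n,h_n):=(\bar v,t^+)/(1+C\alpha)\in D
\]
for a suitable $C$. The law of $\eta$ is invariant, so $\eta\in K(t^+)$ with probability $1-O(\alpha)$. With $\tilde K=K(h_n)$, this gives $v_n\approx\bar v$ and $\Ex\,\dist(\eta,\tilde K)\approx0$.

\emph{Step 5: identification of the law.}
Put
\[
\Delta=\Ex\,u_j(x|_{[j]})-\Ex\,u(v_n,\eta).
\]
Replace the effects on $[j]$ by independent copies (Lemma~\ref{lem:ind}), and apply Jensen's inequality to those below level $j$. This shows that $\Delta\geq-\varepsilon$ for some $\varepsilon=n^{-c}$. We may assume that $\varepsilon$ also bounds $\delta$ and $\Ex\,\dist(\eta,\tilde K)$.

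Let $\phi$ be 1--Lipschitz with $\phi(0)=0$, and let $0\leq t\leq1$. Apply (\ref{eq:var}) to
\[
G=u(v_n,\cdot)+\varepsilon^{-1/2}\dist(\cdot,\tilde K)-t\phi .
\]
The set $\tilde K$ is convex and uniformly bounded. By Steiner's formula, the integral of $e^{-G}$ over $B\setminus\tilde K$ is $O(\sqrt\varepsilon)$. Hence
\begin{multline}\label{eq:fin}
\Delta+t\,\Ex\,\phi(\eta)\\
\leq\log\frac{\int_{\tilde K}e^{-u(v_n,\cdot)+t\phi}+O(\sqrt\varepsilon)}{\Psi^*}+O(\sqrt\varepsilon).
\end{multline}
Take $t=0$. Since $\Delta\geq-\varepsilon$ and $\Psi(v_n,\tilde K)\leq\Psi^*$, we obtain both $\Delta\approx0$ and $\Psi^*-\Psi(v_n,\tilde K)=O(\sqrt\varepsilon)$.

Let $\rho_n$ be the Gibbs law of $(v_n,\tilde K)$. For general $t$, (\ref{eq:fin}) now gives
\[
t\,\Ex\,\phi(\eta)\leq t\int\phi\,d\rho_n+O(t^2+\sqrt\varepsilon),
\]
uniformly in $\phi$. With $t=\varepsilon^{1/4}$, the law of $\eta$ is $\approx\rho_n$.

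Apply (T5) on $D$ to $\Psi^*-\Psi$ and to the distance from the set of maximizers. It shows that $(v_n,h_n)$ is at negligible distance from a maximizer. Since $K(h)$ is Lipschitz in $h$, $\rho_n$ is $\approx$ the Gibbs law of that maximizer. By Lemma~\ref{lem:max} and its proof, the latter is a translate of $\nu_j$ under which $u$ has mean $e_j$. The translation is negligible because $\Ex\,\eta=0$. So the law of $\xi_{[j]}$ is $\approx\nu_j$, and
\[
\Ex\,U_j(x|_{[r]})=\Delta+\Ex\,u(v_n,\eta)\approx e_j .
\]
The stage of level $j-1$ is therefore correct.

\emph{Step 6: level 0.}
Here $W=F_0$. Put $\eta=\eta_\emptyset$, $\tilde K=Q\cap F_0$, $u(\zeta)=u_0((\theta^*+\zeta)|_\emptyset)$ and $\Psi^*=\int_{\tilde K}e^{-u}$. The deep set is $(1-C\delta)\tilde K$, so $J\geq e^{-O(\delta)}\Psi^*$ on $\mathcal G$. Then (\ref{eq:var}) follows directly from (\ref{eq:dens}) and Jensen's inequality.

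By Step 1, $\Ex\,\dist(\eta,\tilde K)\approx0$ and $\Delta:=\Ex\,H_0(x)-\Ex\,u(\eta)\approx0$. So (\ref{eq:fin}) holds with $u$ in place of $u(v_n,\cdot)$. As in Step 5, the law of $\eta$ is $\approx$ the law with density $e^{-u}/\Psi^*$ on $\tilde K$. Hence the law of $\xi_\emptyset$ is $\approx\nu_0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:structure}}]
The stage of level $r$ is vacuously correct. By Proposition~\ref{prop:step}, the law of $\xi_f$ is $\approx\nu_{|f|}$ for $|f|\leq r$. For $j>r$ we have $E_j=\{0\}$, and $\nu_j$ is the point mass. Lemma~\ref{lem:ind} gives 1), and then 3). Lemma~\ref{lem:out} and a union bound give 2).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:law}}]
Let $\nu$ be the product law in 3) of Theorem~\ref{th:structure}, and let $K$ be its support, a polytope. Balls of radius $t\leq1$ centred in $K$ have $\nu$--mass at least $ct^{\dim K}$. By 2) and 3), with overwhelming probability, the set $\{\xi[\bar a;b]:b\notin\bar a\}$ is therefore at negligible Hausdorff distance from $K$, uniformly in $\bar a$.

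We define $\psi^*$ by induction, for every assignment of the free variables to positions of $\bar a$. An atom is a linear function of $\xi[\bar a]$, an equality is a constant, and the connectives are Lipschitz and piecewise linear.

For $\exists y\,\chi$, let $\chi_i^*$ be the function for $y=a_i$, and let $\chi^*_{\rm new}$ be the function for $y\notin\bar a$. Put
\[
(\exists y\,\chi)^*(z)=\max\Big\{\max_i\chi_i^*(z),\ \max_{z'\in K}\chi^*_{\rm new}(z,z')\Big\}.
\]
The Hausdorff estimate shows that the error is negligible. Maximizing over a polytope preserves both the Lipschitz property and piecewise linearity. The case of $\forall$ is dual. For $\mathsf My\,\chi$ take $\int\chi^*_{\rm new}(z,\cdot)\,d\nu$ and use 3); the values $y\in\bar a$ contribute $O(1/n)$.

For a sentence, $\xi[\bar a]$ reduces to $\xi_\emptyset$, and 1) gives the rate of convergence. If $K_0$ is a point, all limits are constants. Otherwise some coordinate $\theta_R$ is not constant under $\nu_0$. The sentence that takes the minimum of $R$ over tuples of distinct individuals has $\psi^*(\theta)=\theta_R+{\rm const}$, so its limit is not constant.
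\end{proof}

\end{document}
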